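# Lipschitz moduli for nonlinear constraint systems under left-hand side perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite linear inequality systems under left-hand side perturbations, Lipschitz lower semicontinuity-star and the Aubin property are known to be equivalent, with equal moduli. We ask what remains of this for nonlinear systems at the origin, the one point that such perturbations do not affect. For systems $g(x)+Ax\in K$, with $g$ of class $\mathcal C^2$, $g(0)=0$ and $K$ a closed cone, we give an exact second-order formula for the Lipschitz modulus, without any constraint qualification. If $K$ is convex, Lipschitz lower semicontinuity-star is equivalent to 2-regularity along the tangent directions of the feasible set. If $K$ is semialgebraic, its modulus is at most one half of the Lipschitz modulus, and this factor is sharp. We also compute the Lipschitz modulus at the origin for linear semi-infinite systems without strong Slater points whose rows are shifted by a common vector.

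*Keywords:* Variational analysis; Lipschitz lower semicontinuity; Aubin property; Lipschitz modulus; 2-regularity; Feasible set mapping

## 1. Introduction

We study the Lipschitz behavior of the solution set of

$$g(x)+Ax\in K, \tag{1}$$

where $x\in\mathbb R^n$ is the unknown, $K\subset\mathbb R^m$ is a closed cone, $g:\mathbb R^n\to\mathbb R^m$ satisfies $g(0_n)=0_m$, and the parameter is a small $m\times n$ matrix $A$. For linear $g$ and $K=\mathbb R^m_-$, this is a linear inequality system under *left-hand side* (LHS) perturbations.

Klatte and Kummer [15, Lemma 1] proved that, for smooth inequality systems under right-hand side perturbations, Lipschitz lower semicontinuity (Lipschitz-lsc) implies the Aubin property. Cánovas, Gisbert, Henrion and Parra [7] observed that this fails under LHS perturbations. Following an idea of [14], they introduced the stronger *Lipschitz lower semicontinuity-star* (Lipschitz-lsc\*). They showed that, for finite *linear* systems, it is equivalent to the Aubin property and has the same modulus [7, Corollary 1]. Does the star also repair the Klatte–Kummer theorem for the *nonlinear* systems with which that theorem deals?

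The question is delicate at the origin. At a point $\bar x\ne0_n$ the map $A\mapsto A\bar x$ is onto, so LHS perturbations act like right-hand side ones. The origin, in contrast, solves (1) for every $A$. After a translation, this is the situation of perturbations that preserve the feasibility of a given point, for which [7, Remark 1] anticipates a second-order analysis.

The answer is negative, and both properties can be described exactly. Let $g$ be of class $\mathcal C^2$.

- The Aubin property holds at the origin if and only if $u'\nabla^2(\lambda'g)(0_n)u\neq0$ for every nonzero linearized feasible direction $u$ and every nonzero abnormal multiplier $\lambda$ associated with it. The modulus is $2$ divided by the least absolute value of this expression over normalized pairs (Theorem 3).
- For convex $K$, the Lipschitz-lsc\* property holds if and only if the system is 2-regular in every nonzero tangent direction of its solution set (Theorem 4).
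- For semialgebraic $K$, the Lipschitz-lsc\* modulus is at most *one half* of the Lipschitz modulus (Theorem 5). The two moduli can therefore agree at the origin only when both are $0$ or both are $\infty$, as they are for finite linear systems.

The first and third statements rest on a formula valid for every closed system in finite dimensions (Theorem 2). Section 6 gives closed forms for a single inequality, either smooth with a nonsingular Hessian or convex.

The coderivative criterion [16,19] characterizes the Aubin property through the normal cone to the graph of the solution mapping. For a degenerate system (1), however, the calculus rules for this cone do not apply at the origin. The closest earlier results known to us are the sufficient conditions of Gfrerer and Outrata [13] and Gfrerer and Mordukhovich [12]. They allow general parameterizations, but they assume or imply a Lipschitz error bound. Similarly, the second-order condition for metric subregularity in [11] requires the quadratic expression above to be *negative*. Our condition allows either sign, is also necessary, and covers systems without a Lipschitz error bound. Recent exact formulae in this area, such as [5,6], concern upper Lipschitz properties under right-hand side or full perturbations.

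The notion of 2-regularity is taken from [1,2]. The sufficiency half of Theorem 4 is close in spirit to the regularity estimates known under this condition [1,10]. The point of that theorem is the equivalence.

## 2. Definitions, examples and preliminary results

### 2.1. The three moduli

Let $P$ be a finite-dimensional normed space, $\Gamma:P\rightrightarrows\mathbb R^n$ and $(\bar p,\bar x)\in\operatorname{gph}\Gamma$. Consider the estimate

$$d(x,\Gamma(p^2))\le\kappa\|p^1-p^2\|,\qquad x\in\Gamma(p^1).$$

The mapping $\Gamma$ has the *Aubin property* at $(\bar p,\bar x)$ if, for some $\kappa>0$, this holds for all $(p^1,p^2,x)$ near $(\bar p,\bar p,\bar x)$. Requiring it only for $p^1=\bar p$ defines the *Lipschitz-lsc\** property. Requiring it only for $p^1=\bar p$ and $x=\bar x$ defines the *Lipschitz-lsc* property. The respective infima of $\kappa$ are

$$\operatorname{lip}\Gamma(\bar p,\bar x)\ \ge\ \operatorname{liplsc}^*\Gamma(\bar p,\bar x)\ \ge\ \operatorname{liplsc}\Gamma(\bar p,\bar x).$$

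By its definition, $\operatorname{lip}\Gamma$ is upper semicontinuous on $\operatorname{gph}\Gamma$.

### 2.2. Perturbation setting and examples

The spaces $\mathbb R^n$ and $\mathbb R^m$ carry arbitrary norms, with dual norms $\|\cdot\|_*$, and matrices carry the operator norm. The maximum norm on $\mathbb R^m$ gives the distance used in [7]. A prime denotes transposition. For $x\ne0_n$, we write $x^\sharp$ for a vector with $(x^\sharp)'x=1$ and $\|x^\sharp\|_*=1/\|x\|$. Suprema and upper limits over the empty set are $0$, minima over it are $\infty$, and $c/0=\infty$, $c/\infty=0$ for $c>0$.

Given a closed set $Z\subset\mathbb R^n\times\mathbb R^m$ containing the origin, we consider

$$\mathcal G(A):=\{x\in\mathbb R^n\mid (x,Ax)\in Z\}. \tag{2}$$

System (1) corresponds to $Z=\{(x,y)\mid g(x)+y\in K\}$. For finitely many continuous equations and inequalities, the assumption $g(0_n)=0_m$ only means that the inactive constraints have been deleted. Since $0_n\in\mathcal G(A)$ for all $A$, we always have $\operatorname{liplsc}\mathcal G(0,0_n)=0$.

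**Example 1.** The solution set of $x^2+ax\le0$ is the interval with endpoints $0$ and $-a$. Hence $\operatorname{liplsc}^*\mathcal G(0,0)=0$ and $\operatorname{lip}\mathcal G(0,0)=1$. The Aubin property holds although $x^2\le0$ has no Lipschitz error bound.

**Example 2.** The solution set of $-x^2+ax\le0$ is the complement of the open interval with endpoints $0$ and $a$. Hence $\operatorname{liplsc}^*\mathcal G(0,0)=1/2$ and $\operatorname{lip}\mathcal G(0,0)=1$. The values $0$, $1/2$, $1$ are those of the multifunction constructed in [7, Example 2]. Theorem 5 will show that they are extremal.

### 2.3. Preparatory results

For a closed set $S$, we denote by $T_S(z)$ its contingent cone and by $N_S(z)$ its limiting normal cone, which is empty if $z\notin S$. The graph of $N_S$ is closed. If $\Phi$ is of class $\mathcal C^1$ and $\nabla\Phi(z)'$ annihilates no nonzero element of $N_S(\Phi(z))$, then

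$$N_{\Phi^{-1}(S)}(z)\subset\nabla\Phi(z)'N_S(\Phi(z)), \tag{3}$$

with equality when $\nabla\Phi(z)$ is onto [19, Theorem 6.14 and Exercise 6.7].

**Theorem 1** ([16, Theorem 4.10]; see also [19, Theorem 9.40]). *If $\Gamma$ has closed graph and $x\in\Gamma(p)$, then*

$$\operatorname{lip}\Gamma(p,x)=\sup\left\{\frac{\|p^*\|_*}{\|x^*\|_*}\ \middle|\ (p^*,x^*)\in N_{\operatorname{gph}\Gamma}(p,x),\ p^*\ne0\right\}.$$

**Lemma 1.** *If $0_n\ne x\in\mathcal G(A)$, then*

$$\operatorname{lip}\mathcal G(A,x)=\sup\left\{\frac{\|x\|}{\|\xi+A'\lambda\|_*}\ \middle|\ (\xi,\lambda)\in N_Z(x,Ax),\ \|\lambda\|_*=1\right\}.$$

**Proof.** The derivative of $(A,x)\mapsto(x,Ax)$ is $(E,h)\mapsto(h,Ex+Ah)$, which is onto because $x\ne0_n$. By (3), the normals to $\operatorname{gph}\mathcal G$ at $(A,x)$ are the functionals
$$(E,h)\mapsto\lambda'Ex+(\xi+A'\lambda)'h,\qquad(\xi,\lambda)\in N_Z(x,Ax).$$
The functional $E\mapsto\lambda'Ex$ has norm $\|\lambda\|_*\|x\|$. Now apply Theorem 1. □

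The next lemma allows us to disregard the points $(A,0_n)$, where Lemma 1 is not available. It adapts the familiar continuation argument along a segment.

**Lemma 2.** *Let $\Gamma$ have closed graph, with $0_n\in\Gamma(p)$ for all $p$.*

*(i) Let $x\in\Gamma(p^1)$, $\ell>0$ and $\delta:=\|p^2-p^1\|$. Assume that $\operatorname{lip}\Gamma(p,z)<\ell$ whenever $p\in[p^1,p^2]$, $0_n\neq z\in\Gamma(p)$ and $\|z-x\|\le\ell\delta$. Then $d(x,\Gamma(p^2))\le\ell\delta$.*

*(ii) One has*
$$\operatorname{lip}\Gamma(0,0_n)=\limsup_{(p,x)\to(0,0_n),\ 0_n\ne x\in\Gamma(p)}\operatorname{lip}\Gamma(p,x).$$

**Proof.** (i) Put $p(s):=p^1+s(p^2-p^1)$. The set of $s\in[0,1]$ with $d(x,\Gamma(p(s)))\le s\ell\delta$ is closed and contains $0$. Let $s$ be its largest element, and take $z\in\Gamma(p(s))$ with $\|z-x\|\le s\ell\delta$. If $z=0_n$, then $z\in\Gamma(p^2)$ and we are done. Otherwise $\operatorname{lip}\Gamma(p(s),z)<\ell$, so $d(z,\Gamma(p(s+\eta)))\le\eta\ell\delta$ for small $\eta>0$. Maximality then forces $s=1$.

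(ii) Upper semicontinuity gives "$\ge$". Applying (i) with any $\ell$ larger than the upper limit gives "$\le$". □

## 3. The Lipschitz modulus under LHS perturbations

We call a sequence $(x_k,y_k,\xi_k,\lambda_k)$ *critical* for $Z$ if

$$(\xi_k,\lambda_k)\in N_Z(x_k,y_k),\quad\|\lambda_k\|_*=1,\quad0_n\ne x_k\to0_n,\quad\frac{y_k}{\|x_k\|}\to0_m,\quad\xi_k\to0_n.$$

**Theorem 2.** *For every closed set $Z$ containing the origin, the mapping (2) satisfies*

$$\operatorname{lip}\mathcal G(0,0_n)=\sup\ \limsup_k\frac{\|x_k\|^2}{|\xi_k'x_k+\lambda_k'y_k|}, \tag{4}$$

*where the supremum runs over all critical sequences.*

**Proof.** Let $0<\ell<\operatorname{lip}\mathcal G(0,0_n)$. By Lemmas 1 and 2(ii), there are $(A_k,x_k)\to(0,0_n)$ with $x_k\ne0_n$, and $(\xi_k,\lambda_k)\in N_Z(x_k,A_kx_k)$ with $\|\lambda_k\|_*=1$, such that
$$\|\xi_k+A_k'\lambda_k\|_*\le\|x_k\|/\ell.$$
With $y_k:=A_kx_k$ the sequence is critical, and
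$$|\xi_k'x_k+\lambda_k'y_k|=|(\xi_k+A_k'\lambda_k)'x_k|\le\|x_k\|^2/\ell.$$
This proves "$\le$".

For the converse we use a low-rank perturbation, as in the radius theorems of [8]. Given a critical sequence, choose $e_k\in\mathbb R^m$ with $\|e_k\|=1=\lambda_k'e_k$, and put
$$A_k:=y_k(x_k^\sharp)'-e_k\big(\xi_k-(\xi_k'x_k)x_k^\sharp\big)'.$$
Then $\|A_k\|\le\|y_k\|/\|x_k\|+2\|\xi_k\|_*\to0$, and
$$A_kx_k=y_k,\qquad\xi_k+A_k'\lambda_k=(\xi_k'x_k+\lambda_k'y_k)\,x_k^\sharp.$$
By Lemma 1, $\operatorname{lip}\mathcal G(A_k,x_k)$ is at least the quotient in (4). Upper semicontinuity yields "$\ge$". □

For system (1), formula (4) becomes point-based. We write

$$J:=\nabla g(0_n),\qquad H_\lambda:=\nabla^2(\lambda'g)(0_n),\qquad\Lambda(u):=\{\lambda\in N_K(Ju)\mid J'\lambda=0_n,\ \|\lambda\|_*=1\}.$$

**Theorem 3.** *Let $g$ be of class $\mathcal C^2$ with $g(0_n)=0_m$, and let $K$ be a closed cone, not necessarily convex. The solution mapping $\mathcal G$ of (1) satisfies*

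$$\operatorname{lip}\mathcal G(0,0_n)=\frac{2}{\min\{|u'H_\lambda u|\ :\ \|u\|=1,\ \lambda\in\Lambda(u)\}}. \tag{5}$$

*In particular, $\mathcal G$ has the Aubin property at $(0,0_n)$ if and only if $u'H_\lambda u\ne0$ for all $u\ne0_n$ and $\lambda\in\Lambda(u)$.*

**Proof.** By (3),
$$N_Z(x,y)=\{(\nabla g(x)'\lambda,\lambda)\mid\lambda\in N_K(g(x)+y)\}. \tag{6}$$
Since $K$ is a cone, $N_K(tz)=N_K(z)$ for $t>0$, and $\lambda'z=0$ for all $\lambda\in N_K(z)$. Along a critical sequence we therefore have $\lambda_k'y_k=-\lambda_k'g(x_k)$, whence
$$\xi_k'x_k+\lambda_k'y_k=\lambda_k'\big(\nabla g(x_k)x_k-g(x_k)\big)=\tfrac12x_k'H_{\lambda_k}x_k+o(\|x_k\|^2). \tag{7}$$

Take any subsequence along which $x_k/\|x_k\|\to u$ and $\lambda_k\to\lambda$. Then $(g(x_k)+y_k)/\|x_k\|\to Ju$, so $\lambda\in N_K(Ju)$. Moreover, $\xi_k\to0_n$ gives $J'\lambda=0_n$. Thus $\lambda\in\Lambda(u)$, and by (7) the quotient in (4) tends to $2/|u'H_\lambda u|$.

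Conversely, every pair with $\|u\|=1$ and $\lambda\in\Lambda(u)$ arises in this way. It suffices to take $t_k\downarrow0$ and
$$x_k:=t_ku,\qquad y_k:=t_kJu-g(t_ku),\qquad\xi_k:=\nabla g(t_ku)'\lambda,\qquad\lambda_k:=\lambda.$$
These pairs form a compact set, so (5) follows from (4). □

For $K=\mathbb R^m_-$ with the maximum norm, the minimum in (5) runs over the unit vectors $u$ with $Ju\le0_m$ and the $\lambda\ge0_m$ with $\sum_i\lambda_i=1$ and $J'\lambda=0_n$. If $g$ is linear, the modulus is $\infty$ when both exist and $0$ otherwise, in agreement with [7, Theorem 7].

The condition of Theorem 3 also suffices for every smooth perturbation that vanishes at the origin. This gives an implicit multifunction theorem at points where solutions may branch off from a trivial one.

**Corollary 1.** *In the setting of Theorem 3, assume that the value $\kappa$ of (5) is finite. Let $h:\mathbb R^n\times P\to\mathbb R^m$ be of class $\mathcal C^2$, with $h(\cdot,0)=g$ and $h(0_n,\cdot)=0_m$. Then $\Gamma(p):=\{x\mid h(x,p)\in K\}$ satisfies*
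$$\operatorname{lip}\Gamma(0,0_n)\le L\kappa,$$
*where $L$ is the norm of the derivative of $p\mapsto\nabla_xh(0_n,p)$ at $p=0$.*

**Proof.** Fix $\ell>\kappa$. For $(p,x)$ near the origin with $x\ne0_n$, every $\lambda\in N_K(h(x,p))$ with $\|\lambda\|_*=1$ satisfies
$$\|\nabla_xh(x,p)'\lambda\|_*\ge\|x\|/\ell.$$
Indeed, along a sequence violating this we have, as in (7),
$$\lambda_k'\nabla_xh(x_k,p_k)x_k=\tfrac12x_k'H_{\lambda_k}x_k+o(\|x_k\|^2).$$
Passing to the limit gives a unit vector $u$ and $\lambda\in\Lambda(u)$ with $|u'H_\lambda u|\le2/\ell$, contrary to (5).

Hence (3) applies to $\operatorname{gph}\Gamma$ at these points, and Theorem 1 gives
$$\operatorname{lip}\Gamma(p,x)\le\ell\,\|\nabla_ph(x,p)\|/\|x\|\le\ell(L+o(1)),$$
because $\nabla_ph(0_n,p)=0$. Lemma 2(ii) completes the proof. □

## 4. The Lipschitz-lsc\* property under LHS perturbations

In this section $K$ is a closed convex cone with polar $K^\circ$, and $C:=\{v\mid Jv\in K\}$. Following [1], the system $g(x)\in K$ is *2-regular at $0_n$ in the direction $u$* if

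$$J\mathbb R^n+\nabla^2g(0_n)(u,C)-K=\mathbb R^m.$$

The set on the left is a convex cone. By separation, 2-regularity fails if and only if there is a $\lambda$ with

$$\lambda\in K^\circ,\qquad\|\lambda\|_*=1,\qquad J'\lambda=0_n,\qquad u'H_\lambda v\ge0\ \text{ for all }v\in C. \tag{8}$$

**Theorem 4.** *Let $g$ be of class $\mathcal C^2$ with $g(0_n)=0_m$, and let $K$ be a closed convex cone. The solution mapping $\mathcal G$ of (1) is Lipschitz-lsc\* at $(0,0_n)$ if and only if the system is 2-regular at $0_n$ in every nonzero direction $u\in T_{\mathcal G(0)}(0_n)$.*

**Proof.** *Sufficiency.* We claim that there is $c\in(0,1)$ such that $\operatorname{lip}\mathcal G(A,z)<1/c$ whenever
$$z\in\mathcal G(A),\qquad0<\|z\|\le c,\qquad\|A\|\le c\|z\|,\qquad d(z,\mathcal G(0))\le c\|z\|. \tag{9}$$
Otherwise, Lemma 1 and (6) provide points $z_k$ with $0<t_k:=\|z_k\|\to0$, and $\lambda_k\in K^\circ$ with $\|\lambda_k\|_*=1$, such that
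$$d(z_k,\mathcal G(0))=o(t_k),\qquad\nabla g(z_k)'\lambda_k=o(t_k).$$
Along a subsequence, $z_k/t_k\to u\in T_{\mathcal G(0)}(0_n)$, $\lambda_k\to\lambda$, and $t_k^{-1}J'\lambda_k+H_\lambda u\to0_n$. Hence $J'\lambda=0_n$ and
$$u'H_\lambda v=-\lim_kt_k^{-1}\lambda_k'Jv\ge0\quad\text{for all }v\in C.$$
This is (8), a contradiction, and the claim is proved.

Now let $x\in\mathcal G(0)$ with $\|x\|\le c/2$. If $\|A\|\ge c^2\|x\|/2$, then
$$d(x,\mathcal G(A))\le\|x\|\le2c^{-2}\|A\|.$$
Otherwise, every $z$ with $\|z-x\|\le\|A\|/c$ satisfies $\|z-x\|\le c\|x\|/2$ and $\|x\|/2\le\|z\|\le c$. The inequalities in (9) then hold for every such $z$ and every matrix in $[0,A]$. Lemma 2(i) gives $d(x,\mathcal G(A))\le\|A\|/c$.

*Necessity.* Suppose that (8) holds for a unit vector $u=\lim_kx_k/t_k$, where $x_k\in\mathcal G(0)$ and $0<t_k:=\|x_k\|\to0$. From $\lambda'g(x_k)\le0$ and $J'\lambda=0_n$ we get $u'H_\lambda u\le0$.

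Fix $M>0$ with $\frac12|h'H_\lambda h|\le M\|h\|^2$ for all $h$, and let $\rho\in(0,1/2)$. By (8), $-H_\lambda u\in C^\circ=\operatorname{cl}(J'K^\circ)$. Hence there is $\mu\in K^\circ$ such that $r:=H_\lambda u+J'\mu$ satisfies $\|r\|_*\le M\rho^2/4$. For $\|v-u\|\le\rho$ we obtain
$$\varphi(v):=\tfrac12v'H_\lambda v+\mu'Jv=r'v-\tfrac12u'H_\lambda u+\tfrac12(v-u)'H_\lambda(v-u)\ge-\tfrac32M\rho^2.$$

Choose $e$ with $\|e\|=1=\lambda'e$, and put $A_k:=4M\rho^2t_k\,e(u^\sharp)'$. For $\|v-u\|\le\rho$ we have $(u^\sharp)'v\ge1/2$ and, uniformly in such $v$,
$$t_k^{-2}(\lambda+t_k\mu)'\big(g(t_kv)+A_kt_kv\big)=\varphi(v)+4M\rho^2(u^\sharp)'v+o(1)\ge\tfrac12M\rho^2+o(1).$$
Since $\lambda+t_k\mu\in K^\circ$, for large $k$ none of these points $t_kv$ belongs to $\mathcal G(A_k)$. Thus
$$d(x_k,\mathcal G(A_k))\ge(\rho-o(1))t_k,\qquad\|A_k\|=4M\rho^2t_k.$$
Consequently $\operatorname{liplsc}^*\mathcal G(0,0_n)\ge1/(4M\rho)$. Letting $\rho\downarrow0$ shows that this modulus is infinite. □

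**Example 3.** The inequality $x_1^2-x_2^2\le0$ is 2-regular at $0_2$ in every nonzero direction, and its quadratic form vanishes at $(1,1)'$. Under LHS perturbations it is therefore Lipschitz-lsc\* at the origin without having the Aubin property there. This answers the question raised in the Introduction.

## 5. The gap between the Lipschitz-lsc\* and Lipschitz moduli

We use two standard facts of semialgebraic geometry.

**(S1)** Let $W\subset(0,\infty)\times\mathbb R^d$ be semialgebraic and $(0,\bar v)\in\operatorname{cl}W$. Then there is a semialgebraic $\mathcal C^1$ curve $v:(0,\delta)\to\mathbb R^d$ with $(t,v(t))\in W$, $v(t)\to\bar v$ and $t\dot v(t)\to0_d$ as $t\downarrow0$. This is the curve selection lemma [3], with the first coordinate taken as parameter. The last assertion follows from the Puiseux expansion of $v$.

**(S2)** Let $S$ be closed and semialgebraic. Then $\operatorname{gph}N_S$ is semialgebraic, and every semialgebraic $\mathcal C^1$ curve $z:(0,\delta)\to S$ satisfies $N_S(z(t))\perp\dot z(t)$ for all small $t$. Indeed, for small $t$ the curve lies in one stratum of a semialgebraic Whitney stratification of $S$, and limiting normals are normal to the strata [4, Proposition 4].

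**Theorem 5.** *Let $Z=\{(x,y)\mid(x,g(x)+y)\in S\}$, where $g$ is of class $\mathcal C^2$ with $g(0_n)=0_m$, and $S$ is a closed semialgebraic set containing the origin. Then*

$$\operatorname{liplsc}^*\mathcal G(0,0_n)\le\tfrac12\operatorname{lip}\mathcal G(0,0_n). \tag{10}$$

*In particular, (10) holds for every semialgebraic $Z$ in (2), and for system (1) with $g$ of class $\mathcal C^2$ and $K$ semialgebraic. The factor $1/2$ cannot be decreased.*

**Proof.** Sharpness is Example 2. We may assume that $\kappa:=\operatorname{lip}\mathcal G(0,0_n)<\infty$.

Let $q$ be the second-order Taylor polynomial of $g$ at $0_n$, and put $r:=g-q$. Then $r(x)=o(\|x\|^2)$ and $\nabla r(x)=o(\|x\|)$. Define $Z_0$ and $\mathcal G_0$ as $Z$ and $\mathcal G$, with $q$ in place of $g$. The set $Z_0$ is semialgebraic, and by (3),
$$(\xi,\lambda)\in N_Z(x,y)\iff(\xi-\nabla r(x)'\lambda,\lambda)\in N_{Z_0}(x,y+r(x)). \tag{11}$$
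This correspondence preserves critical sequences and changes the denominator in (4) by $o(\|x_k\|^2)$. Hence $\operatorname{lip}\mathcal G_0(0,0_n)=\kappa$ as well.

*Step 1. If $\ell>\kappa$, $x_k\in\mathcal G(A_k)$, $0_n\ne x_k\to0_n$ and $\|x_k\|\ge\ell\|A_k\|$, then $\operatorname{lip}\mathcal G(A_k,x_k)\to0$.*

Suppose not, and put $t_k:=\|x_k\|$ and $y_k:=A_kx_k$. Along a subsequence, Lemma 1 gives $(\xi_k,\lambda_k)\in N_Z(x_k,y_k)$ with $\|\lambda_k\|_*=1$ and $\xi_k=O(t_k)$. This sequence is critical, and we may assume that
$$(x_k/t_k,\ y_k/t_k^2,\ \xi_k/t_k,\ \lambda_k)\to(\bar u,\bar w,\bar\zeta,\bar\lambda),\qquad\|\bar w\|\le1/\ell.$$
By (11), the point $(0,\bar u,\bar w,\bar\zeta,\bar\lambda)$ lies in the closure of the semialgebraic set
$$\{(t,u,w,\zeta,\lambda)\mid t>0,\ (t\zeta,\lambda)\in N_{Z_0}(tu,t^2w)\}.$$
Take a curve $(u,w,\zeta,\lambda)(t)$ as in (S1). Applying (S2) to the curve $(tu(t),t^2w(t))$ in $Z_0$ gives
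$$t\zeta'(u+t\dot u)+\lambda'(2tw+t^2\dot w)=0.$$
Dividing by $t$ and letting $t\downarrow0$, we obtain $\bar\zeta'\bar u+2\bar\lambda'\bar w=0$. Therefore
$$\lim_k\frac{|\xi_k'x_k+\lambda_k'y_k|}{t_k^2}=|\bar\zeta'\bar u+\bar\lambda'\bar w|=|\bar\lambda'\bar w|\le\frac1\ell.$$
Theorem 2 now gives $\kappa\ge\ell$, a contradiction.

*Step 2. If $u\in T_{\mathcal G(0)}(0_n)$, then $d(tu,\mathcal G(0))=o(t)$ as $t\downarrow0$.*

For $x\neq0_n$, the matrix $A_x:=r(x)(x^\sharp)'$ has norm $o(\|x\|)$. If $x\in\mathcal G(0)$, then $x\in\mathcal G_0(A_x)$. If $x\in\mathcal G_0(0)$, then $x\in\mathcal G(-A_x)$. Both mappings have the Aubin property at $(0,0_n)$. Hence, as $x\to0_n$ in either of the sets $\mathcal G(0)$ and $\mathcal G_0(0)$, its distance to the other one is $o(\|x\|)$.

It follows that $u\in T_{\mathcal G_0(0)}(0_n)$. Applying (S1) to $\{(t,v)\mid t>0,\ tv\in\mathcal G_0(0)\}$ gives $d(tu,\mathcal G_0(0))=o(t)$. The same estimate then holds for $\mathcal G(0)$.

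*Step 3. Proof of (10).*

Let $x_k\in\mathcal G(0)$ with $x_k\to0_n$, and let $0<\varepsilon_k:=\|A_k\|\to0$. Passing to a subsequence, assume that, in $[0,\infty]$,
$$d(x_k,\mathcal G(A_k))/\varepsilon_k\to D,\qquad\|x_k\|/\varepsilon_k\to s.$$
We have to show that $D\le\kappa/2$. Since $0_n\in\mathcal G(A_k)$, we have $D\le s$, which settles the case $s\le\kappa/2$.

If $s>\kappa$, choose $\ell\in(\kappa,s)$ and $\eta\in(0,s-\ell)$. For large $k$, every $z$ with $\|z-x_k\|\le\eta\varepsilon_k$ satisfies $\|z\|\ge\ell\varepsilon_k$. By Step 1, for large $k$ we have $\operatorname{lip}\mathcal G(A,z)<\eta$ for all $A\in[0,A_k]$ and all such $z\in\mathcal G(A)$. Lemma 2(i) gives $D\le\eta$, and hence $D=0$.

If $\kappa/2<s\le\kappa$, we may assume that $x_k/\|x_k\|\to u$. For any $\ell>\kappa$, Step 2 provides $z_k\in\mathcal G(0)$ with $z_k=\ell\varepsilon_ku+o(\varepsilon_k)$. The preceding case, applied to $z_k$, gives $d(z_k,\mathcal G(A_k))=o(\varepsilon_k)$. Thus
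$$D\le\lim_k\|z_k-x_k\|/\varepsilon_k=\ell-s.$$
Letting $\ell\downarrow\kappa$, we conclude that $D\le\kappa-s<\kappa/2$. □

Inequality (10) fails for general closed sets $Z$.

**Example 4.** Let $X:=\{0\}\cup\{2^{-k}\mid k\in\mathbb N\}$ and $Z:=\{(x,x(x-c))\mid x\in\mathbb R,\ c\in X\}$. Then $\mathcal G(a)=\{0\}\cup(X+a)$, so $\operatorname{lip}\mathcal G(0,0)\le1$. For each $k$ and all small $|a|$, we have $d(2^{-k},\mathcal G(a))=|a|$. Hence $\operatorname{liplsc}^*\mathcal G(0,0)=\operatorname{lip}\mathcal G(0,0)=1$.

## 6. Explicit moduli for a single inequality

Throughout this section,
$$\mathcal G(a)=\{x\in\mathbb R^n\mid f(x)+a'x\le0\},\qquad a\in\mathbb R^n.$$

### 6.1. A smooth inequality

**Theorem 6.** *Let $\mathbb R^n$ carry the Euclidean norm. Let $f$ be of class $\mathcal C^2$, with $f(0_n)=0$, $\nabla f(0_n)=0_n$ and $H:=\nabla^2f(0_n)$ nonsingular. When they exist, let $\alpha$ be the least positive eigenvalue of $H$, and let $\beta$ and $\gamma$ be the least and the largest absolute value of a negative eigenvalue.*

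*(i) If $H$ is positive definite, then $\operatorname{liplsc}^*\mathcal G(0,0_n)=0$ and $\operatorname{lip}\mathcal G(0,0_n)=2/\alpha$.*

*(ii) If $H$ is negative definite, then $\operatorname{liplsc}^*\mathcal G(0,0_n)=1/\sqrt{\beta\gamma}$ and $\operatorname{lip}\mathcal G(0,0_n)=2/\beta$.*

*(iii) If $H$ is indefinite, then $\operatorname{lip}\mathcal G(0,0_n)=\infty$ and*
$$\operatorname{liplsc}^*\mathcal G(0,0_n)=\max\big\{1/\sqrt{\alpha\beta},\ \sqrt\rho\big\},$$
*where $\rho$ is the positive root of $(\alpha\rho+1/\gamma)(\beta\rho-1/\gamma)=\rho$.*

**Proof.** The Lipschitz moduli come from (5). In case (i) the origin is isolated in $\mathcal G(0)$, which gives the remaining assertion. From now on $H$ has a negative eigenvalue. Put
$$Q_a(y):=y'Hy+2a'y,\qquad M(a):=\{y\mid Q_a(y)\le0\},$$
$$D:=\sup\{d(x,M(a))\mid x\in M(0),\ \|a\|=1\}.$$
We first compute $D$, and then show that it is the required modulus.

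In case (ii), $M(0)=\mathbb R^n$, and the complement of $M(a)$ is an open ellipsoid with least semi-axis $(-a'H^{-1}a/\gamma)^{1/2}$. Hence $D=1/\sqrt{\beta\gamma}$.

In case (iii), use orthonormal coordinates in which $H=\operatorname{diag}(h_i)$. Since $Q_a$ takes negative values, the S-lemma [18] shows that there is no duality gap in minimizing a quadratic function subject to $Q_a\le0$. For the objective $\|y-x\|^2$, the dual function is concave and equals $-\infty$ for multipliers larger than $1/\gamma$. Thus $d(x,M(a))^2=\sup_{\tau>\gamma}\Phi_\tau(x,a)$, where
$$\Phi_\tau(x,a):=\min_y\left\{\|y-x\|^2+\frac{Q_a(y)}\tau\right\}=\sum_i\frac{h_ix_i^2+2a_ix_i-a_i^2/\tau}{h_i+\tau}.$$
For $s\in(-\beta,\alpha)$, completing squares gives
$$\Phi_\tau(x,a)=\frac{x'Hx}{\tau+s}+\sum_i\psi(h_i)a_i^2-\sum_ic_i\left(x_i-\frac{(\tau+s)a_i}{h_i(h_i-s)}\right)^2, \tag{12}$$
where
$$\psi(h):=\frac1{h(h-s)}-\frac1{\tau h},\qquad c_i:=\frac{h_i(h_i-s)}{(\tau+s)(h_i+\tau)}>0.$$

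We have $\psi(\alpha)\to\infty$ as $s\uparrow\alpha$, and $\psi(-\beta)\to\infty$ as $s\downarrow-\beta$. So we can choose $s$ with $\psi(\alpha)=\psi(-\beta)=:R_\tau>0$. The function $\psi$ increases on $(-\infty,-\beta]$, and on $[\alpha,\infty)$ it decreases wherever it is positive. Hence $\psi(h_i)\le R_\tau$ for all $i$, and (12) yields $\Phi_\tau(x,a)\le R_\tau$ for $x\in M(0)$ and $\|a\|=1$.

This bound is attained. Take $a$ supported on two coordinates with eigenvalues $\alpha$ and $-\beta$, take $x$ so that all the squares in the last sum of (12) vanish, and adjust the ratio of the two entries of $a$ so that $x'Hx=0$. Consequently $D^2=\sup_{\tau>\gamma}R_\tau$.

The choice of $s$ means that $\alpha R_\tau+1/\tau=1/(\alpha-s)$ and $\beta R_\tau-1/\tau=1/(\beta+s)$. Eliminating $s$, we see that $R_\tau$ is the unique positive root of
$$(\alpha R+1/\tau)(\beta R-1/\tau)=R.$$
For $R>0$, we thus have $D^2\le R$ if and only if $(\alpha R+\theta)(\beta R-\theta)\ge R$ for all $\theta\in(0,1/\gamma)$. The left-hand side is concave in $\theta$, so this is equivalent to the same inequality at $\theta=0$ and $\theta=1/\gamma$. Hence $D^2=\max\{1/(\alpha\beta),\rho\}$.

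It remains to prove that $\operatorname{liplsc}^*\mathcal G(0,0_n)=D$. Let $0<\varepsilon_k:=\|a_k\|\to0$ and $a_k/\varepsilon_k\to a$. The functions $y\mapsto2\varepsilon_k^{-2}(f(\varepsilon_ky)+\varepsilon_ka_k'y)$ converge to $Q_a$ locally uniformly. As $Q_a$ has no local minimizer, $M(a)=\operatorname{cl}\{Q_a<0\}$. Therefore $\varepsilon_k^{-1}\mathcal G(a_k)\to M(a)$ in the Painlevé–Kuratowski sense, and likewise $\varepsilon_k^{-1}\mathcal G(0)\to M(0)$. So the limits of $d(x_k,\mathcal G(a_k))/\varepsilon_k$, for $x_k\in\mathcal G(0)$ with $x_k/\varepsilon_k$ bounded, are exactly the numbers $d(x,M(a))$ with $x\in M(0)$.

Finally, let $x_k\in\mathcal G(0)$ with $t_k:=\|x_k\|\to0$, $t_k/\varepsilon_k\to\infty$ and $x_k/t_k\to u$. Then $u'Hu\le0$. If $u'Hu<0$, then $x_k\in\mathcal G(a_k)$ for large $k$. If $u'Hu=0$, we are in case (iii), and $\|Hu\|^2\ge\alpha\beta$ because $(H-\alpha I)(H+\beta I)$ is positive semidefinite. For $\ell>1/\sqrt{\alpha\beta}$ and $z_k:=x_k-\ell\varepsilon_kHu/\|Hu\|$, the mean value theorem gives
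$$f(z_k)+a_k'z_k\le\varepsilon_kt_k\big(1-\ell\|Hu\|+o(1)\big)<0$$
for large $k$. These sequences therefore contribute at most $1/\sqrt{\alpha\beta}\le D$. □

For instance, the Lipschitz-lsc\* modulus of $\frac12(x_1^2-x_2^2)\le0$ at the origin is $\sqrt{(1+\sqrt5)/2}$.

### 6.2. A convex inequality, or a linear semi-infinite system

Consider a linear system $\{\bar a_t'x\le\bar b_t,\ t\in T\}$ with an arbitrary nonempty index set and possibly unbounded coefficients. Put $f(x):=\sup_t(\bar a_t'x-\bar b_t)$. Then
$$\mathcal G(a)=\{x\mid(\bar a_t+a)'x\le\bar b_t\ \text{ for all }t\in T\},$$
so all rows are shifted by the same vector, as in the proofs of [7, Section 5].

Suppose that $0_n$ is feasible and that there is no strong Slater point. This means that $f\ge0=f(0_n)$. Since all $\bar b_t\ge0$, the conjugate of $f$ is obtained from the coefficients by
$$f^*(v)=\inf\big\{b\mid(v,b)\in\operatorname{cl}\operatorname{conv}\{(\bar a_t,\bar b_t),\ t\in T\}\big\}.$$
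We write $\operatorname{lip}\sqrt{f^*}(0_n)$ for the local Lipschitz modulus of $\sqrt{f^*}$ with respect to $\|\cdot\|_*$. It is $\infty$ unless this function is finite and Lipschitz near $0_n$.

**Theorem 7.** *Let $f:\mathbb R^n\to[0,\infty]$ be lower semicontinuous and convex, with $f(0_n)=0$. Then*

$$\operatorname{lip}\mathcal G(0,0_n)=\limsup_{\substack{(x,v)\to(0_n,0_n)\\x\ne0_n,\ v\in\partial f(x)}}\frac{\|x\|^2}{v'x-f(x)}=4\left(\operatorname{lip}\sqrt{f^*}(0_n)\right)^2. \tag{13}$$

**Proof.** Here $Z=\{(x,y)\mid f(x)+y\le0\}$. Its normals with $|\lambda|=1$ are the pairs $(v,1)$ with $v\in\partial f(x)$, at the points $(x,-f(x))$. Since $0\le f(x)\le v'x$, the condition $f(x)/\|x\|\to0$ follows from $v\to0_n$. Theorem 2 gives the first equality. Note that the denominator equals $f^*(v)$.

If $f$ has a minimizer $z\ne0_n$, the pairs $(tz,0_n)$ with $t\downarrow0$ make the upper limit infinite. The last term in (13) is infinite too, because $f^*(v)\ge v'z$ and $f^*(0_n)=0$.

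Otherwise $\partial f^*(0_n)=\{0_n\}$. Then $f^*$ is finite and Lipschitz near $0_n$, and its subgradients at $v$ tend to $0_n$ with $v$. The upper limit is therefore the infimum of those $\kappa>0$ for which
$$\|x\|^2\le\kappa f^*(v)\quad\text{for all }v\text{ near }0_n\text{ and all }x\in\partial f^*(v). \tag{14}$$

If (14) holds on a small open ball, then for every $\delta>0$ the gradient of the locally Lipschitz function $\sqrt{f^*+\delta}$ has norm at most $\sqrt\kappa/2$ almost everywhere on that ball. Letting $\delta\downarrow0$, we see that $\sqrt{f^*}$ is Lipschitz there with constant $\sqrt\kappa/2$.

Conversely, if $\sqrt{f^*}$ is Lipschitz near $0_n$ with constant $L$, then for small $v$ and $h$,
$$f^*(v+h)-f^*(v)\le2L\sqrt{f^*(v)}\,\|h\|_*+L^2\|h\|_*^2.$$
This gives (14) with $\kappa=4L^2$. □

**Remark 1.** By (13), the Aubin property holds if and only if, for some $\kappa>0$,
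$$f(0_n)\ge f(x)+v'(0_n-x)+\|x\|^2/\kappa$$
for all small $x$ and all small $v\in\partial f(x)$. This is a local form of the *quasi-strong convexity* used in the convergence analysis of first-order methods [17]. It thus plays for tilted sublevel sets the role that uniform quadratic growth plays for tilted minimizers [9].

Quadratic growth alone is not enough. Let $f$ be the even function that interpolates $x^2$ linearly between consecutive nodes $1/k!$, $k\ge1$, with $f(0)=0$ and $f(x)=x^2$ for $|x|\ge1$. Then $f(x)\ge x^2$. However, at $x=1/k!$, with $v$ the left derivative, the quotient in (13) equals $k+1$.

**Example 5.** For the system $\{tx\le|t|^p,\ t\in[-1,1]\}$ with $p>1$, we have $\sqrt{f^*(v)}=|v|^{p/2}$ near $0$. Formula (13) gives $\infty$, $4$ and $0$ for $p<2$, $p=2$ and $p>2$, respectively. These are the values reported in [7, Example 4]. They should be read as referring to common shifts. If the rows move independently, one can shift only those with $t\ne0$ and then replace the row $0x\le0$ by $\delta x\le0$. This removes all positive solutions, however small $\delta>0$ is.

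## 7. Conclusions

The table summarizes the behavior of system (1) at the origin, for $g$ of class $\mathcal C^2$ with $g(0_n)=0_m$.

| Property | Holds if and only if | Modulus |
|---|---|---|
| Lipschitz-lsc | always | $0$ |
| Lipschitz-lsc\* | the system is 2-regular in all nonzero tangent directions ($K$ convex) | at most $\frac12\operatorname{lip}\mathcal G(0,0_n)$ ($K$ semialgebraic) |
| Aubin | $u'H_\lambda u\ne0$ for all $u\ne0_n$ and $\lambda\in\Lambda(u)$ | formula (5) |

- The equivalence of the last two properties, valid for finite linear systems, already fails for one quadratic inequality in the plane (Example 3).
- For semialgebraic $K$, the equality of their moduli fails whenever the Lipschitz modulus is finite and positive (Theorem 5).
- The Lipschitz modulus depends only on $K$ and on the first two derivatives of $g$ at the origin. For the Lipschitz-lsc\* modulus we have obtained a closed form only in the setting of Theorem 6, and we do not know one for several constraints.
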